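# The Price of Ignorance in Infinite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for infinite-horizon Markov decision processes (MDPs) are stated through structural parameters such as the diameter, the bias span and the transition variance. We show that one elementary quantity can replace them. The *informed regret* $I_\rho(n)$ is the median shortfall against a reward rate $\rho$, over $n$ steps, of a controller that knows the model. In every MDP with $S$ states and $A$ actions, with no communication assumption, a simple tractable learner has regret
$$\widetilde O\big(SA\cdot I_\rho(\lceil T/SA\rceil)\big)$$
at every horizon $T$. It needs either the rate $\rho$ or the scale of the informed regret, but not both. The converse holds instance by instance: any MDP can be hidden among $K$ copies of its actions so that every learner has regret $\Omega(K\,I_\rho(n))$ in $Kn$ steps, once $K$ and $I_\rho(n)$ exceed absolute constants. As consequences, we obtain a bound involving only the variance and bias span of one comparator policy, and we prove the burn-in-free minimax rate conjectured by Zamir, Zurek and Chen. We also extend their price of adaptivity from one hard example to every MDP.

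## 1 Introduction

Consider an agent collecting reward in an unknown finite MDP along a single trajectory. Part of its regret comes from ignorance. Another part would remain if the agent were handed the model, because a bad initial state and unlucky transitions make any controller fall behind its long-run rate. A basic question, going back to Kearns and Singh (2002), is how much ignorance enlarges this shortfall.

Existing theory answers through structural parameters. Auer et al. (2008) use the diameter $D$, and Bartlett and Tewari (2009) use the span $\|h^\star\|_{\rm sp}$ of the optimal bias. For weakly communicating MDPs with known span, Zamir et al. (2026) prove the bound
$$\widetilde O\big(\sqrt{SA\,\mathrm{Var}^\star}+\Gamma\|h^\star\|_{\rm sp}SA\big).\tag{1}$$
Here $\mathrm{Var}^\star$ is the variance of the optimal value function summed along the learner's trajectory, and $\Gamma\le S$ is the largest support of a transition.

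Each parameter in (1) can overstate the difficulty of a problem. A transient region of high reward inflates the span although it can only help the agent. The variance counts noise in actions that a good policy never takes. The factor $\Gamma$ has no counterpart in the known lower bound.

The form of (1) nevertheless suggests a general law. Without $\Gamma$, and with $\mathrm{Var}^\star=\sigma^2T$, it reads
$$SA\cdot\Big(\sigma\sqrt{T/SA}+\|h^\star\|_{\rm sp}\Big).$$
The bracket is the usual bound on the shortfall of a *known* policy over $T/SA$ steps. So learning appears to cost as much as starting an informed controller afresh $SA$ times. We prove that this is true in every MDP.

| Result | $\widetilde O(\cdot)$ regret | Assumption | Input |
|---|---|---|---|
| UCRL2 (Auer et al., 2008) | $DS\sqrt{AT}$ | communicating | none |
| SCAL (Fruit et al., 2018) | $BS\sqrt{AT}$ | weakly communicating | $B$ |
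| FOCUS (Zamir et al., 2026) | $\sqrt{SA\,\mathrm{Var}^\star}+\Gamma BSA$ | weakly communicating | $B$ |
| **Theorem 3.5** | $SA\cdot I_\rho(\lceil T/SA\rceil)$ | none | $\rho$ or $I_\rho$ |
| Corollary 3.7 | $\sqrt{\sigma_\pi^2SAT}+B_\pi SA$ | $\pi$ has constant gain | $\rho^\pi$ or $(\sigma_\pi,B_\pi)$ |
| Corollary 3.8 | $\sqrt{BSAT}$ for all $T$ | weakly communicating | $B$ |

**Table 1.** Regret bounds. Here $B\ge1$ bounds the optimal bias span, while $B_\pi\ge 1$ and $\sigma_\pi^2$ bound the bias span and per-step return variance of a comparator $\pi$.

### 1.1 Contributions

Our main result, Theorem 3.5, bounds the regret of a learner by $\widetilde O(SA)$ times the regret of an informed controller over $T/SA$ steps. The controller may depend on the history, and it only has to succeed with probability $1/2$. Equivalently, a reward rate that an informed controller can reliably approach in $n$ steps is approached by a learner in $\widetilde O(SA\cdot n)$ steps.

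We then show that the informed regret is the correct quantity for each individual MDP. Theorem 3.9 builds from any MDP a learning problem with $K$ candidates whose minimax regret over $Kn$ steps is $\Theta(K\,I_\rho(n))$. Theorem 3.10 identifies, again for every MDP, the best rate that a learner can guarantee with a given exploration budget.

The algorithm *penalizes* variance, uses a bonus inversely proportional to the visit count, and performs one backup per step. Its analysis rests on a chaining argument that removes the support factor $\Gamma$.

### 1.2 Related Work

**Online Average-Reward.** Kearns and Singh (2002) and Brafman and Tennenholtz (2002) compete with policies of a given return mixing time after a polynomial delay. Our Corollary 3.6 is a guarantee of this type with optimal delay, stated for realized rather than expected returns. The rate $\sqrt{\|h^\star\|_{\rm sp}SAT}$ was attained for large $T$ by Zhang and Ji (2019), and tractably by Boone and Zhang (2024). The closest work is Zamir et al. (2026). They prove (1), conjecture that the optimal additive term is $\|h^\star\|_{\rm sp}SA$, and show that not knowing the span has a price. Lattimore (2015) studies a related tradeoff in bandits.

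**Variance-Dependent Bounds.** Earlier bounds use variances over all state-action pairs (Talebi and Maillard, 2018; Zanette and Brunskill, 2019), or over all policies or the learner's trajectory (Zhou et al., 2023; Zamir et al., 2026). Ours uses the comparator alone. Those algorithms need no information about the variance or the gain, and we do not recover that adaptivity.

**Targets and Risk.** A known target can give bounded regret in bandits (Bubeck et al., 2013) and in MDPs (Hajiabolhassan and Ortner, 2025). The exponential Bellman operator is due to Howard and Matheson (1972), and Fei et al. (2020) study online learning with the corresponding objective. We use this operator as a tool for the ordinary objective.

## 2 Preliminaries

**MDP Basics.** An MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, unknown transition distributions $P_{s,a}$, and known rewards $r(s,a)\in[0,1]$. Policies may be randomized and history-dependent. If a stationary deterministic policy $\pi$ has the same gain $\rho^\pi$ at all states, then its bias satisfies
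$$\rho^\pi+h^\pi(s)=r(s,\pi(s))+P_{s,\pi(s)}h^\pi.$$
In a weakly communicating MDP, a Blackwell-optimal policy has constant gain $\rho^\star$, and its bias is $h^\star$.

**Online RL and Regret.** From an arbitrary state $s_1$, the learner repeatedly picks $a_t$, receives $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim P_{s_t,a_t}$. For $\rho\in[0,1]$, define
$$\mathrm{Regret}_\rho(T)=\max_{0\le m\le T}\sum_{t=1}^m(\rho-r_t).$$
For $\rho=\rho^\star$ this dominates the usual average-reward regret. Both our upper and lower bounds concern this running maximum.

**Additional Notation.** For a distribution $p$ and a function $f$ on $\mathcal S$, write $pf$ for the mean, $\mathbb V(p,f)$ for the variance, and $\|f\|_{\rm sp}=\max f-\min f$. Let $\|f\|_0$ be the number of nonzero entries of $f$. Scalar functions act entrywise. We set $L=\log(4SAT/\delta)$ for a failure probability $\delta\in(0,1)$, and $\widetilde O$ hides powers of $L$. The letter $C$ denotes absolute constants that may change between lines.

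## 3 Main Results

We describe the algorithm, define the informed regret, and then state the upper and lower bounds.

### 3.1 Algorithm

Algorithm 1 tries to sustain a target rate $\rho$. It keeps an optimistic estimate $V_t(s)$ of the reserve of reward needed to do so from state $s$, measured in units of a scale $H$. It gives up when the required reserve exceeds one unit.

> **Algorithm 1: Cautious Aspiration-Level Method (CALM)**
>
> **Input:** horizon $T$, failure probability $\delta$, target $\rho\in[0,1]$, scale $H\ge1$.
>
> Set $d=\lceil\log_2(T+1)\rceil$, $\omega=10^{-5}d^{-3}$, $\beta=2\log(3S/\delta)$ and $V_1=0$. Let $F(p,V)=\omega^{-1}\log (p\,e^{\omega V})$.
>
> For $t=1,\dots,T$:
> 1. For each $a$, let $k$ be the number of earlier visits to $(s_t,a)$, and let $\widehat P^{k}_{s_t,a}$ be the empirical distribution of their successors. Set $q_t(a)=-\infty$ if $k=0$, and otherwise
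> $$q_t(a)=\frac{\rho-r(s_t,a)}H+F(\widehat P^k_{s_t,a},V_t)-\frac\beta k .$$
> 2. Choose $a_t\in\arg\min_a q_t(a)$. If $q_t(a_t)>1$, **halt**.
> 3. Set $V_{t+1}(s_t)=\max\{V_t(s_t),q_t(a_t)\}$, leave the other entries unchanged, and play $a_t$.

We use CALM in two ways. In both, each call starts from the current state with empty counts, horizon $T$ and failure probability $\delta/T$.

**CALM-Target** takes a rate $\rho$ and an integer $n\le T$. It calls CALM with scale $H=8,16,32,\dots$ and target $\max\{\rho-H/n,0\}$, doubling $H$ after each halt.

**CALM-Budget** takes a scale $H\ge1$ and works in phases of lengths $1,2,4,\dots$. Let $\bar r$ be the average reward of the previous phase, initially $0$. The targets of the current phase are $0$, $\bar r$, and the numbers $\bar r\pm(5/4)^j/T$, $j=0,1,\dots$, that lie in $[0,1]$. It calls CALM on these targets in decreasing order, moving on after each halt, until the phase ends. A call with target $0$ never halts.

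**Computational Complexity.** Each step takes $O(SA)$ arithmetic operations, and the memory is $O(S^2A)$. No planning problem is solved.

### 3.2 Complexity Parameters

**Definition 3.1.** The *informed regret* $I_\rho(n)$ is the least $x\ge1$ such that, for every initial state $s$, some policy $\pi$ satisfies
$$\mathbb P_s^\pi\big(\mathrm{Regret}_\rho(n)\le x\big)\ge\tfrac12 .$$

This is defined for every MDP and lies in $[1,n]$. Our proofs use an equivalent description by a Bellman inequality.

**Definition 3.2.** For $H\ge1$, the *sustainable gain* $\rho_H$ is the largest $\rho$ for which some $w\in[0,1]^{\mathcal S}$ satisfies
$$\min_a\Big\{\frac{\rho-r(s,a)}H+\log P_{s,a}e^{w}\Big\}\le w(s)\qquad\text{for all }s.\tag{2}$$

The maximum exists by compactness. Taking $w=0$ shows $\rho_H\ge0$, and evaluating (2) at a minimizer of $w$ shows $\rho_H\le1$. The next lemma is proved in Appendix C.

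**Lemma 3.3.** In every MDP the following hold.

1. If $H\ge7I_\rho(n)$, then $\rho_H\ge\rho-H/n$.
2. If $\rho_H\ge\rho-H/n$, then $I_\rho(n)\le3H$.

### 3.3 Main Results for Arbitrary MDPs

A single call to CALM never falls far behind its target, and it gives up only on targets above the sustainable gain.

**Theorem 3.4 (Guarantee for One Call).** In any MDP, with probability at least $1-\delta$, Algorithm 1 has both of the following properties.

1. If it plays at least $\tau$ steps, then $\sum_{t=1}^\tau(\rho-r_t)\le C\,HSA\,L^7$.
2. If $\rho\le\rho_H$, then it does not halt.

The proof is in Appendix B. Combined with Lemma 3.3, it gives our main theorem, proved in Appendix D together with its corollaries.

**Theorem 3.5 (Learning Costs $SA$ Fresh Starts).** In any MDP, each of the following holds with probability at least $1-\delta$.

1. CALM-Target with input $(\rho,n)$ satisfies
$$\mathrm{Regret}_\rho(T)\le C\,I_\rho(n)\big(SAL^7+T/n\big).$$
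2. CALM-Budget with input $H$ satisfies $\mathrm{Regret}_{\rho_H}(T)\le C\,HSAL^9$. Hence, simultaneously for all $\rho$ and $n$ with $I_\rho(n)\le H/7$,
$$\mathrm{Regret}_\rho(T)\le C\,H\big(SAL^9+T/n\big).$$

Choosing $n=\lceil T/SA\rceil$ gives the bound in the abstract.

For an example, suppose that from every state some policy reaches a gain-optimal deterministic cycle within $x$ steps with probability $1/2$, and that the cycle has length at most $x$. Then $I_{\rho^\star}(n)\le2x$ for all $n$. Given $\rho^\star$ or $x$, the regret is $\widetilde O(xSA)$, however large the span is and however noisy the other actions are.

**Corollary 3.6 (Learning Time).** If $I_\rho(n)\le\varepsilon n$ and $T\ge SAL^9n$, then CALM-Budget with $H=7\varepsilon n$ has average reward at least $\rho-C\varepsilon$ with probability at least $1-\delta$.

**Corollary 3.7 (Single-Policy Variance Bound).** Let $\pi$ be any stationary deterministic policy with constant gain. Put $n=\lceil T/SA\rceil$, and let
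$$B_\pi\ge\max\{1,\|h^\pi\|_{\rm sp}\},\qquad \sigma_\pi^2\ge\max_s\frac1n\mathrm{Var}_s^\pi\Big(\sum_{t=1}^nr_t\Big).$$
Given either $\rho^\pi$ or the pair $(\sigma_\pi,B_\pi)$, a learner achieves, with probability at least $1-\delta$,
$$\mathrm{Regret}_{\rho^\pi}(T)\le\widetilde O\big(\sqrt{\sigma_\pi^2SAT}+B_\pi SA\big).$$

**Corollary 3.8 (No Burn-In).** Suppose the MDP is weakly communicating and a bound $B\ge\max\{1,\|h^\star\|_{\rm sp}\}$ is known. For every $T$, a learner achieves $\mathrm{Regret}_{\rho^\star}(T)\le\widetilde O(\sqrt{BSAT})$ with probability at least $1-\delta$.

This is the rate conjectured by Zamir et al. (2026), whose bound attains it for $T\ge BS^3A$.

### 3.4 Lower Bounds

The factor $SA$ in Theorem 3.5 is necessary in the worst case. The general burn-in lower bound of Zamir et al. (2026) gives expected regret $\Omega(DSA)$ on MDPs that have $\rho^\star=1$ and $I_1(n)=O(D)$ for all $n$. A worst-case bound, however, leaves open whether the informed regret is the right measure for other MDPs. We show that it is.

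A *$K$-fold disguise* of an MDP $M$ is a list of MDPs $M_1,\dots,M_K$ with the states of $M$ and action space $\mathcal A\times\{1,\dots,K\}$. Action $(a,j)$ has reward $r(s,a)$. In $M_\theta$ it has transition distribution $P_{s,a}$ if $j=\theta$, and a fixed decoy distribution $Q_{s,a}$ otherwise. Each $M_\theta$ contains $M$, so its informed regret is at most that of $M$.

**Theorem 3.9 (Instance-Wise Converse).** Let $M$ be any MDP, let $I=I_\rho(n)\ge8$ be its informed regret, and let $K\ge30000$. There is a $K$-fold disguise of $M$ such that every learner, even one knowing the list, has
$$\mathrm{Regret}_\rho(Kn)\ge KI/800$$
with probability at least $3/4$ on some $M_\theta$. Conversely, on any $K$-fold disguise, a learner knowing the list achieves $\mathrm{Regret}_\rho(Kn)\le CKI\log(e/\delta)$ with probability at least $1-\delta$.

On these instances Theorem 3.5 gives $\widetilde O(SA\cdot KI)$, where $SA$ is the size of the fixed MDP $M$. Its dependence on $K$ and on the informed regret is therefore tight for every $M$. Read together, the two theorems say that knowing nothing about the transitions costs no more than the hardest $\widetilde O(SA)$-fold disguise.

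Theorem 3.5 cannot hold without any input. In the adaptivity lower bound of Zamir et al. (2026), expected regret below $T/4$ on an MDP with informed regret $O(B)$ forces regret $\Omega(BSA)$ on one with informed regret $O(1)$. Our last theorem extends this tradeoff to every MDP. Let $M_0$ be the MDP in which all $K$ copies are decoys. A superscript $+$ means that every state gets one more action, a self-loop whose reward is the sustainable gain $\rho_H$ of $M$.

**Theorem 3.10 (Price of Adaptivity in Every MDP).** Let $M$ be any MDP, $H\ge2$ and $K\ge30000$. There is a $K$-fold disguise with the following property for every $T$. Suppose a learner has $\mathrm{Regret}_{\rho_H}(T)<HK/200$ on $M_0^+$ with probability at least $0.9$. Then on some $M_\theta^+$, with probability at least $1/2$,
$$\sum_{t=1}^Tr_t\le\rho_HT+HK/200 .$$

The scale $H$ can thus be viewed as a budget that every learner must choose. A learner that risks only order $H$ per action against a safe alternative cannot guarantee a rate above $\rho_H$, however large the optimal gain is. CALM-Budget risks $\widetilde O(H)$ per state-action pair and always attains $\rho_H$. Both theorems are proved in Appendix E.

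## 4 Technical Highlights

### 4.1 Why Penalizing Variance Helps

The backup in CALM satisfies $F(p,V)=pV+\Theta(\omega)\mathbb V(p,V)$. Since $V$ is a cost, noisy actions look worse, whereas a Bernstein bonus would make them look better.

The comparator satisfies (2) with risk parameter $1$, while the algorithm uses the smaller parameter $\omega$. This leaves slack proportional to the comparator's variance. The slack absorbs the usual square-root confidence width, so a bonus $\beta/k$ suffices for optimism. For the actions actually played, the penalty puts a *negative* variance term in the regret decomposition. That term cancels the estimation error and the noise of the trajectory.

### 4.2 Removing the Support Factor

The estimate $V_t$ depends on the data, and a union bound over its values costs a factor $S$ for each state-action pair. We instead write $V_t$ as the final estimate minus dyadic increments over *future* times, and we cut each increment into layers by height. The estimates increase within $[0,1]$, so at each dyadic level the layers of height $\varepsilon$ have total support at most $S/\varepsilon$. A concentration inequality taken jointly over all pairs pays for this support only once.

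It remains to control the variance of the layers. A future estimate minimizes over all actions, including the one played now. Its difference from the current estimate therefore has almost nonnegative drift along the trajectory. A convex potential turns this into a bound proportional to $\varepsilon$ on the total variance of a layer of height $\varepsilon$, which offsets the support size $S/\varepsilon$.

Several ingredients have precedents. Single backups come from real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019), and confining values to a fixed range follows span truncation (Fruit et al., 2018). Zhang et al. (2024) use concentration jointly over pairs in time-inhomogeneous MDPs. Zamir et al. (2026) bound the variance of the estimation error by its drift. Zhou et al. (2026) use monotonicity and a potential to control clipped variances of the true finite-horizon values.

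### 4.3 Proof Sketch for the Lower Bounds

Take a function $w$ for which (2) is tight wherever $w>0$, and tilt each transition by $e^w$ to obtain its decoy. Each play of a decoy then costs at least $H$ times the information it reveals. Finding one true copy among $K$ takes order $K$ units of information, and hence regret of order $HK$.

## 5 Conclusion

Up to logarithmic factors, the regret of learning a finite MDP is at most that of $SA$ fresh starts of an informed controller, and the informed regret cannot be replaced by a smaller quantity for any MDP. We have not optimized the logarithmic factors. It remains open whether a similar law holds for the $\gamma$-regret, and what should replace $SA$ under function approximation.

## Appendix A. Technical Lemmas

We use two standard facts. Ville's inequality states that a nonnegative supermartingale started at $z_0$ ever reaches $z$ with probability at most $z_0/z$. Also, if $\mathbb EZ=0$, $|Z|\le1$ and $|\eta|\le1$, then
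$$\mathbb Ee^{\eta Z}\le e^{\eta^2\mathrm{Var}(Z)}.\tag{3}$$

**Lemma A.1.** Let $p$ be a distribution, let $V\in[0,1]^{\mathcal S}$, and let $p_\theta$ be the distribution proportional to $p(s)e^{\theta V(s)}$.

1. If $0<\omega\le1/2$, then $\frac\omega4\mathbb V(p,V)\le F(p,V)-pV\le\omega\mathbb V(p,V)$.
2. $\mathrm{KL}(p_1\|p)=p_1V-\log pe^V\ge\mathbb V(p_1,V)/6$.

*Proof.* The function $\psi(\theta)=\log pe^{\theta V}$ has $\psi'(\theta)=p_\theta V$ and $\psi''(\theta)=\mathbb V(p_\theta,V)$. We have $p_\theta\le e^{|\theta-\theta'|}p_{\theta'}$ entrywise. Since a variance is a minimum of mean squared deviations, $\psi''(\theta)\le e^{|\theta-\theta'|}\psi''(\theta')$. The claims now follow from
$$\psi(\omega)-\omega\psi'(0)=\int_0^\omega(\omega-\theta)\psi''(\theta)\,d\theta,\qquad \psi'(1)-\psi(1)=\int_0^1\theta\psi''(\theta)\,d\theta,$$
using $e^{1/2}\le2$ and $2e\le6$. ∎

For the next two lemmas, fix $\eta\in(0,1]$ and any learner run for $T$ steps. Write $P_t=P_{s_t,a_t}$ and $\mathbb V_t(f)=\mathbb V(P_t,f)$. Generate the trajectory from independent tables: each pair $p=(s,a)$ has $T$ i.i.d. successors, revealed in order. Let $\widehat P_p^k$ be the empirical distribution of the first $k$ of them.

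Let $\mathcal G$ be the set of nonzero functions $\mathcal S\to\{0,1/T,\dots,1\}$. Then
$$\sum_{f\in\mathcal G}e^{-4L\|f\|_0}=(1+Te^{-4L})^S-1\le\frac{\delta}{128T^3}.\tag{4}$$
Rounding a nonzero $f\in[0,1]^{\mathcal S}$ upward to $\mathcal G$ preserves its support. It changes the difference of two means by at most $1/T$, and any variance by at most $1/(2T)$.

**Lemma A.2.** With probability at least $1-\delta/3$, for all intervals $J\subseteq\{1,\dots,T\}$ and all $f\in[0,1]^{\mathcal S}$,
$$\Big|\sum_{t\in J}\big(P_tf-f(s_t)\big)\Big|\le\eta\sum_{t\in J}\mathbb V_t(f)+\frac{7L\|f\|_0}\eta .$$

*Proof.* Fix $J$, a sign and $f\in\mathcal G$. By (3), applied conditionally at each step, and Markov's inequality, the bound
$$\pm\sum_{t\in J}\big(P_tf-f(s_{t+1})\big)\le\eta\sum_{t\in J}\mathbb V_t(f)+\frac{4L\|f\|_0}\eta$$
fails with probability at most $e^{-4L\|f\|_0}$. Take a union bound using (4). For a general $f\ne0$, rounding changes each side by at most $1$. Replacing $f(s_{t+1})$ by $f(s_t)$ costs at most $1$ more, by telescoping. The case $f=0$ is trivial. ∎

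**Lemma A.3.** With probability at least $1-\delta/3$, the following holds for every list $\mathcal F$ of at most $T$ functions in $[0,1]^{\mathcal S}$. There are numbers $\chi_p\ge0$ with
$$\sum_p\chi_p\le4L\Big(SA+\sum_{f\in\mathcal F}\|f\|_0\Big)$$
such that, for all pairs $p$, all $1\le k\le T$ and all $f\in\mathcal F$,
$$|(\widehat P_p^k-P_p)f|\le\eta\mathbb V(P_p,f)+\frac{\chi_p}{\eta k},\qquad
|\mathbb V(\widehat P_p^k,f)-\mathbb V(P_p,f)|\le2\eta\mathbb V(P_p,f)+\frac{2\chi_p}{\eta k}.$$

*Proof.* First fix a nonempty set $\mathcal F\subseteq\mathcal G$ of size at most $T$. Let $\chi_p'$ be the positive part of the maximum of
$$\pm\eta k(\widehat P_p^k-P_p)g-\eta^2k\,\mathbb V(P_p,f)$$
over both signs, $k\le T$, $f\in\mathcal F$ and $g\in\{f,(f-P_pf)^2\}$. Each such $g$ takes values in $[0,1]$ and has variance at most $\mathbb V(P_p,f)$. So (3) gives $\mathbb Ee^{\chi'_p}\le1+4T^2\le e^{2L}$.

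The variables $\chi_p'$ are independent across pairs. Hence
$$\mathbb P\Big(\sum_p\chi'_p>2LSA+4L\sum_{f\in\mathcal F}\|f\|_0\Big)\le\prod_{f\in\mathcal F}e^{-4L\|f\|_0}.$$
By (4), the sum of the right side over all nonempty $\mathcal F$ is at most $e^{\delta/128}-1\le\delta/3$.

The first inequality of the lemma holds with $\chi_p'$ by definition. The second follows from
$$\mathbb V(\widehat P,f)-\mathbb V(P,f)=(\widehat P-P)(f-Pf)^2-\big((\widehat P-P)f\big)^2$$
and $|(\widehat P-P)f|\le1$. For a general list, discard zero functions, round the others, and take $\chi_p=\chi_p'+2$ to absorb the rounding errors. ∎

## Appendix B. Proof of Theorem 3.4

If the algorithm halts, extend the trajectory to length $T$ with arbitrary actions. Set $\eta=\omega/64$. We use the events of Lemmas A.2 and A.3 and one further event from Step 1. Each fails with probability at most $\delta/3$.

**Step 1: Optimism.** Suppose $\rho\le\rho_H$. Take $w$ satisfying (2), and let $a_s$ attain the minimum at $s$. For $s'\sim P_{s,a_s}$, put
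$$X=w(s')-\log P_{s,a_s}e^w,\qquad Y=(e^{\omega X}-1)/\omega .$$
Then $|X|\le1$, $\mathbb Ee^X=1$ and $Y\le X+\omega X^2$. Since $\omega\le1/8$,
$$e^{Y/2}\le e^{X/2}(1+\omega X^2)\le e^{X/2}\cosh(X/2)=\tfrac12(1+e^X).$$
Thus $\mathbb Ee^{Y/2}\le1$. By Ville's inequality, with probability at least $1-\delta/3$, all partial sums of $Y$ along the table of $(s,a_s)$ are at most $\beta$, for every $s$. Since $\log(1+z)\le z$, this gives
$$F(\widehat P^k_{s,a_s},w)\le\log P_{s,a_s}e^w+\beta/k\qquad\text{for all }s,k.$$
The map $F(p,\cdot)$ is monotone. So $V_t\le w$ implies $q_t(a_t)\le q_t(a_{s_t})\le w(s_t)\le1$, and then $V_{t+1}\le w$. By induction the algorithm never halts, which proves part 2.

The rest of the proof concerns part 1. It is deterministic on the events of Lemmas A.2 and A.3, and it does not assume $\rho\le\rho_H$. Fix a number $\tau$ of played steps. All sums over $t$ run from $1$ to $\tau$. Put $G=SAL^4/\eta$, and note that $d\le2L$.

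**Step 2: Decomposition.** We have $0=V_1\le\dots\le V_{\tau+1}\le1$. Write $\bar V=V_{\tau+1}$, and redefine $V_t=\bar V$ for $t>\tau+1$. For $0\le\ell\le d$, let
$$V_t^\ell=V_{2^\ell\lceil t/2^\ell\rceil},\qquad\text{so that}\quad V_t^0=V_t,\quad V_t^d=\bar V.$$
For $1\le\ell\le d$, let $\Delta_t^\ell=V_t^\ell-V_t^{\ell-1}\ge0$. This increment is constant on each block $J=\{t\le\tau:\lceil t/2^{\ell-1}\rceil=j\}$. It vanishes for even $j$ and equals $V_{(j+1)2^{\ell-1}}-V_{j2^{\ell-1}}$ for odd $j$. Its values on the blocks therefore sum to at most $1$ in each coordinate.

Next we cut by height. Let $b_0=0$, and let $b_i=2^{i-1-d}$ for $1\le i\le d+1$. For $0\le i\le d$, define
$$\varepsilon_i=b_{i+1}-b_i,\qquad g_i(y)=\min\{(y-b_i)^+/\varepsilon_i,\,1\},\qquad f_t^{\ell,i}=g_i(\Delta_t^\ell).$$
Then $\sum_i\varepsilon_i=1$ and $\Delta_t^\ell=\sum_i\varepsilon_if_t^{\ell,i}$, so
$$V_t^\ell=\bar V-\sum_{\ell'>\ell}\sum_i\varepsilon_if_t^{\ell',i}.\tag{5}$$

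There are at most $2d^2$ indices $(\ell,i)$. Writing $f_J^{\ell,i}$ for the value on a block, each index satisfies
$$\varepsilon_i\sum_J\|f_J^{\ell,i}\|_0\le S.\tag{6}$$
For $i\ge1$ this holds because the increment exceeds $b_i=\varepsilon_i$ on the support. For $i=0$ it holds because there are at most $T\le1/\varepsilon_0$ blocks.

Define the variance terms
$$v_t=\mathbb V_t(\bar V),\qquad\lambda_t=\sum_{\ell,i}\varepsilon_i\mathbb V_t(f_t^{\ell,i}),\qquad\mathcal V=\sum_tv_t,\qquad\Lambda=\sum_t\lambda_t.$$
Applying Lemma A.2 on each block and using (6), we obtain
$$\sum_{\ell,i}\varepsilon_i\Big|\sum_t\big(P_tf_t^{\ell,i}-f_t^{\ell,i}(s_t)\big)\Big|\le\mathcal M,\qquad\text{where }\ \mathcal M=\eta\Lambda+\frac{14d^2LS}\eta\le\eta\Lambda+CG.\tag{7}$$

**Step 3: Bounding the model error.** Apply Lemma A.3 to $\{\bar V\}$ and to each list $(f_J^{\ell,i})_J$. This gives numbers $\bar\chi_p$ and $\chi_p^{\ell,i}$. Put $\chi_p=\bar\chi_p+\sum_{\ell,i}\varepsilon_i\chi_p^{\ell,i}$. By (6),
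$$\sum_p\chi_p\le4L(SA+S)+4L(dSA+2d^2S)\le20d^2LSA .$$

Let $k_t$ be the number of visits to $(s_t,a_t)$ before step $t$. If $k_t\ge1$, set
$$\xi_t=\frac{\chi_{(s_t,a_t)}}{\eta k_t},\qquad z_t=2\xi_t+\frac\beta{k_t}+V_{t+1}(s_t)-V_t(s_t).$$
If $k_t=0$, set $z_t=3$. For each pair, the values $1/k_t$ sum to at most $1+\log T\le L$. The increases of $V$ sum to at most $S$. Hence
$$\sum_tz_t\le CG.\tag{8}$$

Now suppose $1\le k_t\le k\le T$. Abbreviate $\widehat P=\widehat P^k_{s_t,a_t}$ and $\widehat{\mathbb V}=\mathbb V(\widehat P,\cdot)$. For every $\ell$, Lemma A.3 and (5) give
$$|(\widehat P-P_t)V_t^\ell|\le\eta v_t+\eta\lambda_t+\xi_t,\qquad \tfrac12v_t-2\xi_t\le\widehat{\mathbb V}(\bar V)\le2v_t+2\xi_t.$$
The weights in (5) sum to at most $d$, so Cauchy–Schwarz gives
$$\widehat{\mathbb V}(\bar V-V_t^\ell)\le d\sum_{\ell',i}\varepsilon_i\widehat{\mathbb V}(f_t^{\ell',i})\le2d(\lambda_t+\xi_t).$$
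Using $\widehat{\mathbb V}(f+g)\le2\widehat{\mathbb V}(f)+2\widehat{\mathbb V}(g)$ in both directions, we get
$$\tfrac14v_t-2d\lambda_t-3d\xi_t\le\widehat{\mathbb V}(V_t^\ell)\le4v_t+4d\lambda_t+8d\xi_t .$$
Since $\eta=\omega/64$ and $8d\omega\le1$, Lemma A.1 now yields
$$3\eta v_t-5d\omega\lambda_t-2\xi_t\ \le\ F(\widehat P,V_t^\ell)-P_tV_t^\ell\ \le\ 5\omega v_t+5d\omega\lambda_t+2\xi_t.\tag{9}$$

Let $c_t=(\rho-r_t)/H$. The update ensures $V_{t+1}(s_t)\ge q_t(a_t)$. With the lower bound in (9) for $\ell=0$, this gives
$$c_t+P_tV_t-V_t(s_t)\le-3\eta v_t+5d\omega\lambda_t+z_t.\tag{10}$$
This also holds when $k_t=0$, because the left side is at most $2$ and $3\eta v_t\le1$.

**Step 4: Bounding the drift of the increments.** Let $D_t^\ell=V_t^\ell-V_t\in[0,1]^{\mathcal S}$. We claim that
$$D_t^\ell(s_t)-P_tD_t^\ell\le y_t,\qquad\text{where }\ y_t=5\omega v_t+10d\omega\lambda_t+2z_t.\tag{11}$$
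If $k_t=0$, or if $V_t^\ell(s_t)\le V_{t+1}(s_t)$, the left side is at most $z_t$.

Otherwise, the value $V_t^\ell(s_t)$ was assigned at a step $t'>t$ with $s_{t'}=s_t$ and $V_{t'}\le V_t^\ell$. At that step the pair $(s_t,a_t)$ had some count $k\ge k_t$. Since $a_{t'}$ minimizes $q_{t'}$,
$$V_t^\ell(s_t)=q_{t'}(a_{t'})\le q_{t'}(a_t)\le c_t+F(\widehat P^k_{s_t,a_t},V_t^\ell).$$
The upper bound in (9) then gives
$$V_t^\ell(s_t)-P_tV_t^\ell\le c_t+5\omega v_t+5d\omega\lambda_t+z_t.$$
Adding (10) proves (11).

Put $\mathcal Y=\sum_ty_t$. By (8),
$$\mathcal Y\le5\omega\mathcal V+10d\omega\Lambda+CG.\tag{12}$$
Since $D_t^\ell=\sum_{\ell'\le\ell}\Delta_t^{\ell'}$, inequality (7) bounds the sum of the left sides of (11) by $\mathcal M$ in absolute value. The identity $|x|=2x^+-x$ therefore gives
$$\sum_t\big|D_t^\ell(s_t)-P_tD_t^\ell\big|\le2\mathcal Y+\mathcal M.$$
As $\Delta_t^\ell=D_t^\ell-D_t^{\ell-1}$, we conclude that
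$$\sum_t\big|P_t\Delta_t^\ell-\Delta_t^\ell(s_t)\big|\le4\mathcal Y+2\mathcal M.\tag{13}$$

**Step 5: Bounding the variance of the layers.** Fix $(\ell,i)$, and define on $[0,1]$ the convex function
$$\varphi(y)=\int_0^yg_i(u)\,du=\frac{\varepsilon_i}2g_i(y)^2+\sum_{j>i}\varepsilon_jg_j(y).$$
Since $g_i$ is nondecreasing and $(1/\varepsilon_i)$-Lipschitz,
$$\varphi(y')-\varphi(y)-g_i(y)(y'-y)=\int_y^{y'}\big(g_i(u)-g_i(y)\big)\,du\ge\frac{\varepsilon_i}2\big(g_i(y')-g_i(y)\big)^2.$$
Take $y=\Delta_t^\ell(s_t)$ and $y'=\Delta_t^\ell(s')$, and average over $s'\sim P_t$. This gives
$$\frac{\varepsilon_i}2\mathbb V_t(f_t^{\ell,i})\le\Big[P_t\varphi(\Delta_t^\ell)-\varphi(\Delta_t^\ell(s_t))\Big]+\big|P_t\Delta_t^\ell-\Delta_t^\ell(s_t)\big|.$$

We sum the bracket over $t$ using the expansion of $\varphi$. The terms with $j>i$ contribute at most $\mathcal M$ by (7). For the quadratic term, apply Lemma A.2 on each block to $(f_J^{\ell,i})^2$. Squaring preserves the support and multiplies the variance by at most $4$, since it is $2$-Lipschitz on $[0,1]$. By (6), this term contributes at most $2\eta\Lambda+4LS/\eta\le2\mathcal M$. Together with (13),
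$$\frac{\varepsilon_i}2\sum_t\mathbb V_t(f_t^{\ell,i})\le4\mathcal Y+5\mathcal M.$$

Summing over $(\ell,i)$ and using (7) and (12), we obtain
$$\Lambda\le16d^2\mathcal Y+20d^2\mathcal M\le80d^2\omega\mathcal V+161d^3\omega\Lambda+Cd^2G.$$
Since $d^3\omega=10^{-5}$, it follows that
$$\Lambda\le100d^2\omega\mathcal V+Cd^2G.\tag{14}$$

**Step 6: Recombining.** By (5), (7) and Lemma A.2 applied to $\bar V$,
$$\sum_t\big(V_t(s_t)-P_tV_t\big)\le\eta\mathcal V+\eta\Lambda+CG.$$
Summing (10) and using (8) and (14), we get
$$\sum_tc_t\le-2\eta\mathcal V+6d\omega\Lambda+CG\le\Big(-\frac1{32}+600\cdot10^{-5}\Big)\omega\mathcal V+CG\le CG .$$
Finally, $G\le CSAL^7$. Multiplying by $H$ proves part 1. ∎

## Appendix C. Proof of Lemma 3.3

**Part 1.** Let $x=I_\rho(n)$ and $\rho'=\rho-5x/n$. It suffices to show $\rho_H\ge\rho'$, and we may assume $\rho'>0$.

We build a policy in blocks. A block starts the policy from Definition 3.1 for the current state and tracks the sum of $\rho'-r_t$ within the block. It ends when this sum exceeds $x$, when it is at most $-4x$, or after $n$ steps. Since $x\ge1$, the sum stays in $[-5x,2x]$.

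On the event in Definition 3.1, the sum after $m$ steps is at most $x-5xm/n$. So with probability at least $1/2$, the block total $Z$ is at most $-4x$. With $y=x/H\le1/7$,
$$\mathbb Ee^{Z/H}\le\tfrac12(e^{2y}+e^{-4y})\le1-y+6y^2\le1.$$
Let $X_m=\sum_{t\le m}(\rho'-r_t)$. Then $e^{X_m/H}$, observed at block ends, is a supermartingale. At any bounded stopping time $\tau$, the value $X_\tau$ exceeds the value at the first block end at or after $\tau$ by at most $7x$. Optional stopping gives, from every initial state,
$$\mathbb Ee^{X_\tau/H}\le e^{7x/H}\le e.\tag{15}$$

Now define $u_0=1$ and
$$u_{k+1}(s)=\max\Big\{1,\ \min_ae^{(\rho'-r(s,a))/H}P_{s,a}u_k\Big\}.$$
This sequence is nondecreasing. Fix $k$, and let $\tau\le k$ be the first $m\ge0$ with $u_{k-m}(s_{m+1})=1$. Under any policy, $e^{X_m/H}u_{k-m}(s_{m+1})$ is a submartingale up to time $\tau$. For the block policy, (15) therefore gives $u_k(s_1)\le\mathbb Ee^{X_\tau/H}\le e$.

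So $u_k$ converges to a fixed point $u\in[1,e]^{\mathcal S}$, and $w=\log u$ satisfies (2) at rate $\rho'$.

**Part 2.** Take $w$ satisfying (2) at rate $\rho_H$, and follow the minimizing actions. Then
$$\exp\Big(\frac1H\sum_{t\le m}(\rho_H-r_t)+w(s_{m+1})\Big)$$
is a supermartingale with initial value at most $e$. By Ville's inequality, for every $z\ge0$,
$$\mathbb P\Big(\sum_{t\le m}(\rho_H-r_t)\ge(1+z)H\ \text{ for some }m\Big)\le e^{-z}.\tag{16}$$
Taking $z=1$ and using $\rho\le\rho_H+H/n$, we get $\mathrm{Regret}_\rho(n)\le3H$ with probability at least $1-1/e>1/2$. ∎

## Appendix D. Proofs of Theorem 3.5 and Its Corollaries

Each call to CALM plays at least one step, so there are at most $T$ calls. Apply Theorem 3.4 to each call conditionally on the past. With probability at least $1-\delta$, its conclusions hold for all calls. Replacing $\delta$ by $\delta/T$ at most doubles $L$. We work on this event.

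*Proof of Theorem 3.5, part 1.* Let $H^\star$ be the first scale in $8,16,\dots$ that is at least $7I_\rho(n)$. Then $H^\star\le14I_\rho(n)$. By Lemma 3.3 its target is at most $\rho_{H^\star}$, so no larger scale is used.

Every target used is at least $\rho-H^\star/n$, and the scales used sum to at most $2H^\star$. Hence
$$\mathrm{Regret}_\rho(T)\le CH^\star SAL^7+H^\star T/n .\qquad∎$$

*Proof of Theorem 3.5, part 2.* Consider a phase with previous average $\bar r$. The offsets of the targets from $\bar r$ start at $1/T$ and grow by the factor $5/4$, and both $0$ and $\bar r$ are targets. So the largest target not exceeding $\rho_H$ is at least
$$\rho_H-\tfrac14|\rho_H-\bar r|-1/T.$$
A call with this target does not halt, so no smaller target is used.

Let $R_j$ be the sum of $\rho_H-r_t$ over phase $j$, which has length $2^j$. A phase has $O(L)$ calls. For $j\ge1$ we have $2^j|\rho_H-\bar r|=2|R_{j-1}|$. With $U=CHSAL^8$, it follows that
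$$R_0\le U,\qquad R_j\le U+\tfrac12|R_{j-1}|.$$
The same bounds hold for any initial part of a phase.

Fix a time in phase $k$, and truncate $R_k$ at that time. Then
$$\sum_{j\le k}R_j^+\le(k+1)U+\frac12\sum_{j\le k}|R_j|.$$
Since $R_j=2R_j^+-|R_j|$, this says that $\sum_{j\le k}R_j\le2(k+1)U\le CHSAL^9$. The second claim follows from Lemma 3.3. ∎

*Proof of the corollaries.* Corollary 3.6 follows by substitution in part 2.

For the other two, let $\pi$ have constant gain. Shift $h=h^\pi$ so that it takes values in $[0,B_\pi]$. Under $\pi$,
$$\sum_{t\le m}(\rho^\pi-r_t)=W_m+h(s_{m+1})-h(s_1),\qquad W_m=\sum_{t\le m}\big(P_th-h(s_{t+1})\big),$$
and $W_m$ is a martingale. Kolmogorov's maximal inequality gives
$$I_{\rho^\pi}(n)\le B_\pi+\max_s\sqrt{2\,\mathbb E_s^\pi W_n^2}.\tag{17}$$

Take $n=\lceil T/SA\rceil$. We may assume $T\ge SA$, since the regret is at most $T$. The triangle inequality for standard deviations gives $\sqrt{\mathbb EW_n^2}\le\sigma_\pi\sqrt n+B_\pi$. So $I_{\rho^\pi}(n)\le3B_\pi+\sigma_\pi\sqrt{2n}$, and Theorem 3.5 gives Corollary 3.7.

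For Corollary 3.8, take $\pi$ Blackwell-optimal and $B_\pi=B$. Since $|h(s_t)-P_th|\le1$, telescoping gives
$$\mathbb EW_n^2=\mathbb E\sum_{t\le n}\big(h(s_{t+1})^2-(P_th)^2\big)\le B^2+\mathbb E\sum_{t\le n}\big(h(s_t)^2-(P_th)^2\big)\le B^2+2Bn.$$
By (17), $I_{\rho^\star}(n)\le3B+2\sqrt{Bn}$. CALM-Budget with $H$ equal to seven times this bound has regret $\widetilde O(\sqrt{BSAT}+BSA)$. If $T\ge BSA$, the first term dominates. Otherwise the regret is at most $T\le\sqrt{BSAT}$. ∎

## Appendix E. Proofs of Theorems 3.9 and 3.10

Both lower bounds use the same construction. Fix an MDP $M$, a scale $H\ge2$, a rate $\rho\in[\rho_H,1]$, a horizon $T$ and a learner. Put $b=K/100\ge300$.

**Step 1: The decoys.** Define
$$(\mathcal Tw)(s)=\min_a\big\{-r(s,a)/H+\log P_{s,a}e^w\big\}.$$
The map $w\mapsto(\mathcal Tw+1-\max\mathcal Tw)^+$ is continuous from $[0,1]^{\mathcal S}$ to itself. By Brouwer's theorem it has a fixed point $w$. This fixed point has $w(s^\circ)=1$ at some state $s^\circ$, and it satisfies
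$$w=\max\{0,\ \tilde\rho/H+\mathcal Tw\},\qquad\tilde\rho=H(1-\max\mathcal Tw).\tag{18}$$
In particular, (2) holds at rate $\tilde\rho$, so $\tilde\rho\le\rho_H$.

If $w(s)>0$, let $Q_{s,a}(s')$ be proportional to $P_{s,a}(s')e^{w(s')}$. If $w(s)=0$, let $Q_{s,a}$ be the point mass at $s^\circ$. Define the cost
$$\mu(s,a)=\frac{\rho-r(s,a)}H+Q_{s,a}w-w(s)\le\frac32.$$
By (18) and Lemma A.1,
$$\mu(s,a)\ge\frac{\rho-\rho_H}H+\mathrm{KL}(Q_{s,a}\|P_{s,a})\ \text{ if }w(s)>0,\qquad\mu(s,a)\ge\frac12\ \text{ if }w(s)=0.\tag{19}$$
In both cases $\mathbb V(Q_{s,a},w)\le6\mu(s,a)$.

Steps 2 and 3 also allow an added self-loop of reward $\rho$ at each state. Such an action is identical in all the models, and its cost and variance are zero.

**Step 2: Regret when all copies are decoys.** Let $\mu_t$ be the cost of the action played at step $t$, regardless of its copy index. Let $\sigma$ be the first time at which $\sum_{t\le\sigma}\mu_t\ge b$, and let $\tau=\min\{\sigma,T\}$. Then $\sum_{t\le\tau}\mu_t\le b+3/2$.

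Write $Q_t$ for the transition distribution at step $t$ in $M_0$. By the definition of $\mu$,
$$\frac1H\sum_{t\le\tau}(\rho-r_t)=\sum_{t\le\tau}\mu_t+W,\qquad W=\sum_{t\le\tau}\big(w(s_t)-Q_tw\big).\tag{20}$$
The variable $W$ differs by at most $1$ from $\sum_{t\le\tau}(w(s_{t+1})-Q_tw)$. Under $M_0$ the latter is a stopped martingale with second moment at most $6(b+3/2)$. By Chebyshev's inequality, the event $\mathcal B=\{|W|\le b/2\}$ satisfies
$$\mathbb P_0(\mathcal B)\ge1-\frac{6(b+3/2)}{(b/2-1)^2}\ge0.9.$$

**Step 3: Change of measure.** Let $e_\theta$ be the expectation under $M_0$ of the cost spent on copy $\theta$ up to time $\tau$. Since $\sum_\theta e_\theta\le2b$, some $\theta$ has $e_\theta\le0.02$. Fix this $\theta$.

Let $M_\theta'$ be the model in which copy $\theta$ is true at states with $w>0$ and is a decoy elsewhere. By the chain rule and (19), the KL divergence of the stopped history under $M_0$ from that under $M'_\theta$ is at most $e_\theta$. By Pinsker's inequality, their total variation distance is at most $0.1$.

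Let $\mathcal N$ be the event that copy $\theta$ is played at a state with $w=0$ by time $\tau$. Each such play costs at least $1/2$, so $\mathbb P_0(\mathcal N)\le0.04$. Stopped histories outside $\mathcal N$ have the same probability under $M_\theta'$ and $M_\theta$. Hence every event $\mathcal E$ determined by the stopped history satisfies
$$\mathbb P_\theta(\mathcal E)\ge\mathbb P'_\theta(\mathcal E\setminus\mathcal N)\ge\mathbb P_0(\mathcal E)-0.14.\tag{21}$$

*Proof of Theorem 3.9.* Take $H=I/4\ge2$ and $T=Kn$. Since $I>3H$, Lemma 3.3 gives $\rho-\rho_H>H/n$. Also $n\ge I\ge8$. By (19), every step costs at least $1/n$, so $\sigma\le T$.

On $\mathcal B$, equation (20) then gives $\mathrm{Regret}_\rho(T)\ge Hb/2=KI/800$. By (21), $\mathbb P_\theta(\mathcal B)\ge0.76$.

For the converse, take $H=7I$, so that $\rho_H\ge\rho-H/n$. Play the policy from (16) in copies $1,2,\dots$ in turn. Abandon a copy once the sum of $\rho_H-r_t$ since its adoption exceeds $H\log(e/\delta)$. By (16), the true copy is abandoned with probability at most $\delta$. Otherwise
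$$\mathrm{Regret}_\rho(Kn)\le K\big(H\log(e/\delta)+1\big)+KH.\qquad∎$$

*Proof of Theorem 3.10.* Take $\rho=\rho_H$ and include the self-loops. On $\mathcal B\cap\{\sigma\le T\}$, equation (20) gives $\mathrm{Regret}_{\rho_H}(T)\ge Hb/2=HK/200$. The hypothesis therefore implies
$$\mathbb P_0(\mathcal B\cap\{\sigma>T\})\ge0.8.$$
By (21), this event has probability at least $0.66$ under $M_\theta^+$. On it, $\tau=T$ and $W\ge-b/2$. Since all costs are nonnegative, (20) gives
$$\sum_{t=1}^Tr_t\le\rho_HT+HK/200.\qquad∎$$
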